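# The Memory Cost of Determinism in Streaming Kernel and Graph Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized algorithm SQUEAK approximates the kernel matrix of $n$ points in one pass while keeping $O(d\,\varepsilon^{-2}\log n)$ of them, where $d$ bounds the effective dimension. We show that no deterministic algorithm can use less memory than these points occupy, whatever it chooses to store. For the Gaussian kernel on a domain of $p$-bit points, $\Omega(d\,p\,\varepsilon^{-2}\log(n/d))$ bits are necessary, and this is tight for constant $d$. For graphs on $\nu$ vertices, the same method shows that deterministic single-pass cut or spectral sparsification needs $\Omega(\nu\,\varepsilon^{-2}\log^2\nu)$ bits. This exceeds both the size of a sparsifier and the memory of known randomized algorithms, so streaming sparsification cannot be derandomized at no cost. The bounds are unconditional and extend to zero-error randomized algorithms. They follow from a new result on approximate counting: $k$ counters need $\Omega(k\log n)$ bits even when they only have to be accurate on average.

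## 1 Introduction

A kernel matrix on $n$ points can be replaced by a small weighted dictionary of those points. Alaoui and Mahoney [2] showed that sampling by ridge leverage scores gives a dictionary whose size is governed by the effective dimension. Calandriello, Lazaric and Valko [6] obtained such a dictionary in one pass with SQUEAK. Their algorithm may fail with small probability and oversamples by a factor of order $\varepsilon^{-2}\log n$. They close by asking about algorithms that keep processing data indefinitely. The ideal such algorithm would never fail, and its memory would be essentially that of an offline dictionary.

The same question arises for graphs. A spectral sparsifier on $\nu$ vertices takes $O(\nu\varepsilon^{-2}\log\nu)$ bits [4], and Carlson et al. [8] proved that no representation is smaller. Randomized single-pass algorithms came within a logarithmic factor of this size [15], and Cohen-Addad et al. [9] reduced the overhead to $\mathrm{poly}(\log\log\nu)$. Deterministic merge-and-reduce loses three logarithms, both for graphs [17] and for kernel means [14]. To our knowledge, no deterministic lower bound for graphs exceeded the static bound of [8].

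The difficulty is that an algorithm need not store points or edges of its input. It may store linear sketches, synthetic points, or any other encoding. Lower bounds of this generality are known for counting. Ajtai et al. [1] showed that one deterministic approximate counter needs $\Omega(\log n)$ bits, and Wang [20] proved tight bounds for many counters when *each* must be accurate. A spectral guarantee controls most statistics of the data only in aggregate, so those results do not give the bounds we need.

In this paper we show that determinism costs a full logarithmic factor. First, we prove an optimal lower bound for counters with small *average* error (Thm. 1). The proof shows that a small memory forgets a little at most time scales, and that the resulting errors accumulate. Second, we show that an accurate kernel summary contains $\Omega(dp/\varepsilon^2)$ such counters (Thm. 2), and we match the bound for constant $d$ (Thm. 3). Third, we separate deterministic from randomized graph sparsification (Thm. 4), and show that Frequent Directions is optimal in bits (Cor. 1).

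## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $(t_0,t_1]$ for an interval of integers. Logarithms, entropy $H$ and mutual information $I$ are natural, while memory is counted in bits. The letter $c$ denotes a positive absolute constant that may change between statements. Constants are not optimized.

**Kernel approximation.** Let $\mathcal K$ be a positive definite kernel on a finite set $\mathcal X$, with $\mathcal K(x,x)\le1$, RKHS $\mathcal H$ and feature map $\varphi$. A dataset $x_1,\dots,x_n$ with kernel matrix $\mathbf K_n$ has effective dimension
$$d_{\rm eff}(\gamma)=\operatorname{Tr}\big(\mathbf K_n(\mathbf K_n+\gamma\mathbf I)^{-1}\big)\le n/\gamma .$$
Its *kernel mean* is $\frac1n\sum_t\varphi(x_t)$. We set $Q(f)=\sum_t f(x_t)^2$.

**Definition 1.** A summary of the dataset is *$\varepsilon$-accurate* if it determines a function $\widetilde Q$ such that
$$|\widetilde Q(f)-Q(f)|\le\varepsilon\big(Q(f)+\gamma\|f\|_{\mathcal H}^2\big)\qquad\text{for all }f\in\mathcal H .$$

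For a weighted dictionary, this is the accuracy condition of [6] written in feature space. We allow summaries of any form.

**Streaming algorithms.** We use a permissive model, which only strengthens the lower bounds.

**Definition 2.** An algorithm with *$S$ bits of memory* starts in a fixed state $s_0$ and updates $s_t=\delta_t(s_{t-1},x_t)$, with at most $2^S$ possible states at each time. Its output is a function of the final state. All these maps are arbitrary and may depend on a random string that is not charged to the memory. The algorithm is *zero-error* if it never returns a wrong answer and, on each input, abstains with probability at most $1/2$.

Deterministic algorithms are a special case. Two streams *collide* if, for some random string, they lead to the same final state and the algorithm does not abstain there. One answer must then be correct for both.

## 3 Sequential Estimation of a Mean

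We begin with the problem of estimating the mean of a stream of vectors. For the three lemmas below, fix a deterministic algorithm with $S$ bits that reads vectors in $[-1,1]^k$.

**A multiscale stream.** Let $L\ge1$ and $N=2^L$. A *block* is a dyadic interval $((i-1)2^l,\,i2^l]\subseteq(0,2N]$ with $0\le l<L$, so each time lies in exactly $L$ blocks. Give each block $J$ an independent uniform vector $\xi_J\in\{-1,1\}^k$. We run the algorithm on
$$a_t=\sin\Big(L^{-1/2}\sum_{J\ni t}\xi_J\Big),\qquad t\in[2N],\tag{1}$$
where the sine acts on each coordinate.

**Windows.** A *window* is any interval $W=(t_0,t_1]\subseteq(0,2N]$ of length $2^j$ with $0\le j\le L$. It need not be aligned with the blocks. A block is *inner* to $W$ if it is a proper subset of $W$. We attach the following random objects to $W$.

- The *boundary* $B_W$ consists of $s_{t_0}$, $s_{t_1}$, and the vectors $\xi_J$ of all blocks that meet $W$ without being inner to it.
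- The sum $A_W=\sum_{t\in W}a_t$.
- The *uncertainty set* $\mathcal U_W$ contains the sums of all input sequences on $W$ that take the algorithm from $s_{t_0}$ to $s_{t_1}$.

If $|W|\ge2$, then $W$ contains a block of length $|W|/2$. We write $\xi_W$ for the vector of the leftmost such block, and set $I_W=I(\xi_W;B_W)$.

For an offset $o\in\{0,\dots,N-1\}$, repeatedly halving the root window $W_\star=(o,o+N]$ gives a binary tree. Let $\mathcal T_o$ be its set of internal nodes. The $L$ levels of this tree must share the memory.

**Lemma 1.** *There is an offset $o$ such that $\sum_{W\in\mathcal T_o}\frac{|W|}{N}I_W\le2S$.*

If $S\ll kL$, the boundary of a typical window thus reveals little about $\xi_W$. We measure the resulting uncertainty with a *probe*. This is a vector $g_W\in\{-1,1\}^k$, computed from $(B_W,\xi_W)$ and fresh randomness, that is uniform and independent of $B_W$.

**Lemma 2.** *Every window with $|W|\ge2$ has a probe such that*
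$$\mathbb E\langle g_W,A_W\rangle\ge\frac{k|W|}{\sqrt L}\Big(\frac15-\big(8I_W/k\big)^{1/4}\Big).$$

One level therefore gives a relative error of order only $L^{-1/2}$. Errors from different levels cannot simply be added, because changing the input at one scale changes the states seen at all finer scales. The next lemma combines them by spending one independent random direction on each level.

**Lemma 3.** *Let $G$ be a sum of $L$ independent uniform vectors in $\{-1,1\}^k$, independent of the stream. For every offset and every choice of probes,*
$$\mathbb E\sup_{A\in\mathcal U_{W_\star}}\langle G,A\rangle\ \ge\sum_{W\in\mathcal T_o}\mathbb E\langle g_W,A_W\rangle .$$

Together, the lemmas give our main technical result.

**Theorem 1.** *Let $k\ge1$ and $T\ge10^5$. Suppose that a zero-error algorithm reads $a_1,\dots,a_T\in\{-1,1\}^k$ and returns $\widehat\mu$ with*
$$\Big\|\widehat\mu-\frac1T\sum_ta_t\Big\|_1\le10^{-4}k .$$
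*Then it uses at least $c\,k\log T$ bits.*

Exact counting is therefore optimal up to a constant. An algorithm that may err with small constant probability needs only $O(k)$ bits, since it can keep a constant number of sampled inputs.

**Proof sketch:** If $S\ll kL$, Lemmas 1 and 2 make the right-hand side of Lemma 3 of order $kN\sqrt L$. Since $\mathbb E\|G\|_2\le\sqrt{kL}$, the root uncertainty set has diameter of order $N\sqrt k$. This contradicts the accuracy of the algorithm. The full proof is in App. B.

## 4 Sequential and Distributed Kernel Approximation

To apply Thm. 1, we need to fit many counters into a small domain. The following lemma is a form of Gluskin's estimate for random polytopes [12].

**Lemma 4.** *For integers $k,R\ge1$ and $0<\rho<1$, there is a set $V\subseteq\{-1,1\}^k$ with $|V|\le4kR\,e^{\rho^2k}$ and the following property. For every $a\in\{-1,1\}^k$ there are $v_1,\dots,v_R\in V$ such that $\big\|\frac1R\sum_rv_r-\rho a\big\|_1\le5k/\sqrt R$.*

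A *$(d,m)$-stream over $V$* has $m$ rounds. Each round consists of pairs $(1,v_1),\dots,(d,v_d)$ with $v_i\in V$. We write $y_i$ for the sum of the $m$ vectors with label $i$.

**Lemma 5.** *Let $0<\varepsilon\le10^{-7}$ and $\lambda\ge1$. There are $k$ and $V\subseteq\{-1,1\}^k$ with $|V|\le\varepsilon^{-4}e^{2\lambda}$ such that the following holds for all $d\ge1$ and $m\ge\varepsilon^{-4}$. If all colliding $(d,m)$-streams of a zero-error algorithm satisfy*
$$\sum_{i=1}^d\|y_i-y_i'\|_1\le12\,\varepsilon\,dmk,\tag{2}$$
*then the algorithm uses at least $c\,d\lambda\,\varepsilon^{-2}\log m$ bits.*

We now place the $d$ labels in separate clusters.

**Theorem 2.** *Let $1\le d\le2^{p/2}$ and $2^{-p/16}\le\varepsilon\le10^{-7}$. There is a set $\mathcal X$ of at most $2^p$ points in Euclidean space with the following property for the Gaussian kernel $e^{-\|x-x'\|^2/2}$. Let $n\ge d\varepsilon^{-4}$ be a multiple of $d$, and let $\gamma=n/d$, so that every dataset has $d_{\rm eff}(\gamma)\le d$. Then every zero-error algorithm that returns an $\varepsilon$-accurate summary of $n$ points of $\mathcal X$ uses at least*
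$$c\,\frac{d\,p}{\varepsilon^2}\log\frac nd\quad\text{bits}.$$
*For $d=1$, the same bound holds for estimating the kernel mean within distance $\varepsilon$ in $\mathcal H$.*

For $n\ge d^2$, this is the order of the number of bits needed to name the $O(d\varepsilon^{-2}\log n)$ points that SQUEAK may keep.

For constant $d$, the bound is attained even in the distributed setting, where machines summarize disjoint parts of the data and merge their states along a tree. The algorithm is a finite-precision form of the width estimate of Carl and Pajor [7]. We include it to establish tightness.

**Theorem 3.** *For every kernel with $\mathcal K(x,x)\le1$ on at most $2^p$ points and every $0<\varepsilon<1$, a deterministic algorithm estimates the kernel mean within $\varepsilon$ using $O(p\,\varepsilon^{-2}\log(2np/\varepsilon))$ bits. For $\gamma=n/d$, it gives an $\varepsilon$-accurate summary using $O(d^2p\,\varepsilon^{-2}\log(2npd/\varepsilon))$ bits. Both guarantees hold on every merge tree.*

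This is a statement about memory in the model of Def. 2. The decoder is not computationally efficient.

## 5 Applications

**Graph sparsification.** Here the stream consists of the edges of a graph on $\nu$ vertices. The lower bound holds even for simple, unweighted, bipartite graphs and additive error.

**Theorem 4.** *Let $\nu^{-1/10}\le\varepsilon\le10^{-7}$. Suppose that a zero-error algorithm reads the edge set $E$ of a simple graph on $\nu$ vertices and returns a data structure that gives the size of every cut within $\varepsilon|E|$. Then it uses at least*
$$c\,\frac{\nu\log^2\nu}{\varepsilon^2}\quad\text{bits}.$$
*In particular, this holds for every deterministic single-pass algorithm that computes a $(1\pm\varepsilon)$ cut or spectral sparsifier.*

For fixed $\varepsilon$, the randomized algorithm of [9] uses $\nu\log\nu\cdot\mathrm{poly}(\log\log\nu)$ bits. Randomness therefore saves a factor $(\log\nu)^{1-o(1)}$.

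**Covariance sketching.** Frequent Directions reads the rows of $\mathbf A\in\mathbb R^{n\times D}$ and approximates $\mathbf A^{\mathsf T}\mathbf A$ within $\|\mathbf A\|_F^2/\ell$ in operator norm. It is deterministic and stores $O(\ell D)$ words. Ghashami et al. [11] proved a lower bound of $\Omega(\ell D)$ bits, which leaves a gap of the word size.

**Corollary 1.** *Let $D$ be a power of two, $10^5\le\ell\le D$ and $n\ge\ell$. Every zero-error algorithm with this guarantee for $\mathbf A\in\{-1,1\}^{n\times D}$ uses at least $c\,\ell D\log(2n/\ell)$ bits.*

With words of $O(\log(nD))$ bits and $n\ge D^2$, Frequent Directions is thus optimal among deterministic algorithms up to a constant factor.

## 6 Discussion

Tab. 1 places the lower bounds next to the available algorithms. The randomized kernel entries come from uniform sampling. For the $\varepsilon$-accurate summary, the analysis uses the intrinsic-dimension Bernstein inequality [19].

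| Problem | Randomized algorithm | Zero-error lower bound (this paper) | Deterministic algorithm |
|---|---|---|---|
| Kernel mean | $p\varepsilon^{-2}$ | $p\varepsilon^{-2}\log n$ | $p\varepsilon^{-2}\log n$ (Thm. 3) |
| $\varepsilon$-accurate summary, $\gamma=n/d$ | $dp\varepsilon^{-2}\log 2d$ | $dp\varepsilon^{-2}\log n$ | $d^2p\varepsilon^{-2}\log n$ (Thm. 3) |
| Graph sparsifier, fixed $\varepsilon$ | $\nu\log\nu\,\mathrm{poly}(\log\log\nu)$ [9] | $\nu\log^2\nu$ | $\nu\log^4\nu$ [4, 17] |
| Covariance sketch | – | $\ell D\log n$ | $\ell D\log n$ [11] |

*Table 1: Memory in bits, up to constants, for $n$ large compared with the other parameters.*

The closest earlier result is Wang's bound for approximate counting [20], which finds an input on which some counter is wrong. Thm. 1 finds an input on which a constant fraction of the counters are wrong simultaneously. This is why the length of a point and the logarithm of the stream length multiply in Thms. 2 and 4.

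Two ingredients have precedents. Dividing information among dyadic time scales, as in Lemma 1, is in the spirit of the chronogram method [10] and of lower bounds for the coin problem [5]. The latter concern additive error near $\sqrt T$, whereas we allow error linear in $T$. The gain of $\sqrt L$ from revealing a direction in $L$ steps parallels the maximal variation of bounded martingales [18].

**Future developments.** We have not determined the exact deterministic complexity for graphs, or for kernels with growing $d$. It would be interesting to match Thms. 2 and 4 in those cases, preferably in polynomial time. Our proof also uses the single pass in an essential way, so the cost of determinism with two passes remains open.

## A Preliminaries

We use four standard facts.

**Proposition 1** (Marton [16]). *Let $\pi$ be a distribution on $\{-1,1\}^k$ with relative entropy $\kappa$ with respect to the uniform distribution. The two can be coupled with expected Hamming distance at most $\sqrt{k\kappa/2}$.*

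**Proposition 2** (Poincaré inequality on the cube). *If $F$ is a function of independent uniform signs, and flipping the $j$-th sign changes $F$ by at most $2b_j$, then $\operatorname{Var}F\le\sum_jb_j^2$.*

**Proposition 3** (Aronszajn [3]). *If $\mathcal K'$ and $\mathcal K-\mathcal K'$ are positive semidefinite kernels, then $\mathcal H_{\mathcal K'}\subseteq\mathcal H_{\mathcal K}$ and $\|f\|_{\mathcal K}\le\|f\|_{\mathcal K'}$.*

**Proposition 4** (Johnson and Lindenstrauss [13]). *For any $M\ge2$ points of a Hilbert space, some linear map to $\mathbb R^q$ with $q=O(\log M)$ preserves all pairwise distances within a factor 2.*

## B Mean Estimation (Proof of Lemmas 1–3 and Thm. 1)

For a window $W$, let $\mathcal F_W$ be the collection of all $\xi_J$ with $J$ not inner to $W$. It determines every input outside $W$. Hence it also determines the state at the start of $W$.

### B.1 Proof of Lemma 1

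Fix a time $t$, and let $W_j=(t-2^j,t]$ for those $0\le j\le L$ with $2^j\le t$. Let $j\ge1$. A block inner to $W_{j-1}$ is inner to $W_j$ and is shorter than $2^{j-1}$. So $\mathcal F_{W_{j-1}}$ contains both $\mathcal F_{W_j}$ and $\xi_{W_j}$.

The boundary $B_{W_j}$ is a function of $(\mathcal F_{W_j},s_t)$, and $\xi_{W_j}$ is independent of $\mathcal F_{W_j}$. Therefore
$$I_{W_j}\le I(\xi_{W_j};s_t\mid\mathcal F_{W_j})\le H(s_t\mid\mathcal F_{W_j})-H(s_t\mid\mathcal F_{W_{j-1}}).$$
The sum over $j$ telescopes to at most $H(s_t)\le S$. Summing over $t$ gives $\sum_WI_W\le2NS$, where $W$ ranges over all windows of length at least 2.

A window $W$ belongs to $\mathcal T_o$ for at most $N/|W|$ offsets, since $o$ must be congruent to its endpoints modulo $|W|$. Thus
$$\frac1N\sum_{o=0}^{N-1}\sum_{W\in\mathcal T_o}\frac{|W|}NI_W\le\frac1N\sum_WI_W\le2S .\qquad\blacksquare$$

### B.2 Proof of Lemma 2

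**Step 1 (the probe).** For each value of $B_W$, use Prop. 1 to couple the conditional law of $\xi_W$ with a uniform vector. Draw $g_W$ from this coupling, given $B_W$ and $\xi_W$. It is uniform given $B_W$, so it is a probe. The conditional relative entropies average to $I_W$, and Jensen's inequality gives
$$\mathbb E\|g_W-\xi_W\|_2^2\le4\sqrt{kI_W/2}=\sqrt{8kI_W}.\tag{3}$$

**Step 2 (centering).** Let $A^\circ=A_W-\mathbb E[A_W\mid\mathcal F_W]$. The subtracted term is a function of $B_W$ and also of $\mathcal F_W$. It is therefore independent of $g_W$, and independent of $\xi_W$. Both vectors have mean zero, so
$$\mathbb E\langle g_W,A_W\rangle=\mathbb E\langle\xi_W,A_W\rangle+\mathbb E\langle g_W-\xi_W,A^\circ\rangle .\tag{4}$$

**Step 3 (the main term).** Put $x=L^{-1/2}$. If $t$ is outside the block of $\xi_W$, then $a_t$ is independent of $\xi_W$. If $t$ is inside, the addition formula for the sine gives
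$$\mathbb E\langle\xi_W,a_t\rangle=k\sin x\,(\cos x)^{L-1}\ge0.4\,kx .$$
Here we used $\sin x\ge0.8x$ and $(\cos x)^{L-1}\ge(1-\frac1{2L})^{L-1}\ge\frac12$. The block contains $|W|/2$ times, so the first term of (4) is at least $k|W|/(5\sqrt L)$.

**Step 4 (the error term).** Each coordinate of $A_W$ depends only on the same coordinate of the vectors $\xi_J$. Flipping that sign in $\xi_J$ changes it by at most $2|J|/\sqrt L$. For each $2^l<|W|$, at most $|W|/2^l$ inner blocks have length $2^l$. Hence $\sum_{J\text{ inner}}|J|^2\le|W|^2$.

Applying Prop. 2 conditionally on $\mathcal F_W$ gives $\mathbb E\|A^\circ\|_2^2\le k|W|^2/L$. By Cauchy–Schwarz and (3), the second term of (4) has absolute value at most $\frac{k|W|}{\sqrt L}(8I_W/k)^{1/4}$. $\blacksquare$

### B.3 Proof of Lemma 3

**Step 1 (a Markov property).** Define $M_W=\mathbb E[A_W\mid B_W]$. Let $W\in\mathcal T_o$ have children $W'$ and $W''$, in either order, and put $C_W=(B_{W'},B_{W''})$.

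A block that meets $W$ and is not inner to $W$ meets some child and is not inner to that child. The same is true of a block of length $|W|/2$ inside $W$. So $C_W$ determines both $B_W$ and $\xi_W$.

Write $W'=(t_0,t_1]$ and condition on $(\mathcal F_{W'},s_{t_1})$. This fixes all inputs outside $W'$, and all states at times $t\le t_0$ and $t\ge t_1$. It therefore fixes $C_W$. Under this conditioning, the vectors of the inner blocks of $W'$ are uniform over the values that take the algorithm from $s_{t_0}$ to $s_{t_1}$. That set of values, and the way they determine $A_{W'}$, depend only on $B_{W'}$. It follows that $\mathbb E[A_{W'}\mid C_W]=M_{W'}$. The same holds for $W''$, so
$$\mathbb E[A_W\mid C_W]=M_{W'}+M_{W''}.$$
Since $B_W$ is a function of $C_W$, and $g_W$ is a function of $C_W$ and fresh randomness, we obtain
$$\mathbb E[M_{W'}+M_{W''}\mid B_W]=M_W,\qquad \mathbb E\langle g_W,M_{W'}+M_{W''}\rangle=\mathbb E\langle g_W,A_W\rangle .\tag{5}$$

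**Step 2 (a potential).** Let $h_W(z)=\sup_{A\in\mathcal U_W}\langle z,A\rangle$. Input sequences can be concatenated at the middle state, so $\mathcal U_{W'}+\mathcal U_{W''}\subseteq\mathcal U_W$. Thus, on every run,
$$h_W(z)\ge h_{W'}(z)+h_{W''}(z)\qquad\text{for all }z\in\mathbb R^k.\tag{6}$$
Let $G_j$ be an auxiliary sum of $j$ independent uniform sign vectors. For $|W|=2^j$, define
$$\psi_W(z)=\mathbb E_{G_j}\,h_W(z+G_j),\qquad \Delta_W=\inf_{z\in\mathbb R^k}\big\{\psi_W(z)-\langle z,M_W\rangle\big\}.$$
Both are determined by $B_W$. The point $M_W$ lies in the convex hull of $\mathcal U_W$, and $G_j$ has mean zero. Hence $0\le\Delta_W\le\psi_W(0)$. Informally, $\Delta_W$ measures how deep $M_W$ lies inside that hull.

**Step 3 (the recursion).** Fix $W\in\mathcal T_o$ of length $2^j$, and fix $z$. Given $B_W$, the function $h_W$ is fixed and $g_W$ is uniform. So $g_W$ can replace one of the summands of $G_j$. Using (6), then the definition of $\Delta$, and then the first identity in (5),
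$$\begin{aligned}
\psi_W(z)&=\mathbb E\big[\,\mathbb E_{G_{j-1}}h_W(z+g_W+G_{j-1})\ \big|\ B_W\big]\\
&\ge\mathbb E\big[\psi_{W'}(z+g_W)+\psi_{W''}(z+g_W)\ \big|\ B_W\big]\\
&\ge\mathbb E\big[\Delta_{W'}+\Delta_{W''}+\langle z+g_W,M_{W'}+M_{W''}\rangle\ \big|\ B_W\big]\\
&=\langle z,M_W\rangle+\mathbb E\big[\Delta_{W'}+\Delta_{W''}+\langle g_W,M_{W'}+M_{W''}\rangle\ \big|\ B_W\big].
\end{aligned}$$
Subtract $\langle z,M_W\rangle$, take the infimum over $z$, and take expectations. The second identity in (5) gives
$$\mathbb E\Delta_W\ge\mathbb E\Delta_{W'}+\mathbb E\Delta_{W''}+\mathbb E\langle g_W,A_W\rangle .$$
Sum this over the tree. The lemma follows because $\Delta\ge0$ at the leaves and $\Delta_{W_\star}\le\psi_{W_\star}(0)$ at the root. $\blacksquare$

### B.4 Proof of Thm. 1

Let the given algorithm use $S_0$ bits.

**Step 1 (real inputs).** Let $R=10^4$ and $T'=\lfloor T/R\rfloor\ge10$, so that $T\le2RT'$. Every vector in $[-1,1]^k$ is within $1/R$, in each coordinate, of an average of $R$ sign vectors. Replace each of $T'$ real inputs by such sign vectors and pad with fixed vectors. Subtracting the padding from the estimated sum gives an algorithm for the mean of $T'$ vectors in $[-1,1]^k$. Its $\ell_1$ error is at most $\theta k$, where $\theta=3\cdot10^{-4}$.

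**Step 2 (fixing the randomness).** Choose $L$ with $2N\le T'<4N$, where $N=2^L$. Then $L\ge c\log T$. Use the stream (1), followed by zeros. Run seven independent copies of the algorithm and return the first available answer.

By averaging, we can fix the random strings so that all copies abstain with probability at most $2^{-7}$ over the stream. The result is a deterministic algorithm with $S=7S_0$ bits that never answers wrongly on any input.

**Step 3 (the uncertainty set is wide).** Take the offset of Lemma 1 and the probes of Lemma 2. The weights $|W|/(NL)$ sum to one over $\mathcal T_o$. Lemma 3 and concavity of the fourth root give
$$\mathbb E\,h_{W_\star}(G)\ge kN\sqrt L\,\Big(\frac15-\Big(\frac{16S}{kL}\Big)^{1/4}\Big).\tag{7}$$

**Step 4 (accuracy makes it narrow).** Consider a run that does not abstain, and let $A\in\mathcal U_{W_\star}$. Replace the inputs on $W_\star$ by a sequence with sum $A$ that has the same end states. The answer is unchanged and must still be correct. Hence $\|A-A_{W_\star}\|_1\le2\theta kT'\le8\theta kN$. Since also $\|A-A_{W_\star}\|_\infty\le2N$,
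$$\|A-A_{W_\star}\|_2\le4N\sqrt{\theta k}\le0.07\,N\sqrt k .$$
The vector $G$ has mean zero and $\mathbb E\|G\|_2\le\sqrt{kL}$. So $\mathbb E_Gh_{W_\star}(G)\le0.07\,kN\sqrt L$ on such a run.

On any run, all $A\in\mathcal U_{W_\star}$ satisfy $\|A\|_2\le N\sqrt k$, so $\mathbb E_Gh_{W_\star}(G)\le kN\sqrt L$. The left-hand side of (7) is therefore at most $(0.07+2^{-7})\,kN\sqrt L<0.1\,kN\sqrt L$. It follows that $16S/(kL)>10^{-4}$, and so $S_0\ge c\,k\log T$. $\blacksquare$

## C Kernel Approximation (Proof of Lemmas 4 and 5, Thms. 2 and 3)

**Proof of Lemma 4.** Fix $a$, and let $w(v)=\prod_l(1+\rho a_lv_l)>0$. For uniform $v$,
$$\mathbb E\,w(v)=1,\qquad\mathbb E[w(v)v]=\rho a,\qquad\mathbb E\,w(v)^2\le e^{\rho^2k}.$$
Draw a batch of $\lceil Re^{\rho^2k}\rceil$ independent uniform vectors. Let $\bar w$ and $\bar z$ be the batch averages of $w(v)$ and $w(v)v$. Then $\bar w$ and each coordinate of $\bar z$ have standard deviation at most $R^{-1/2}$.

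The point $\bar z/\bar w$ lies in the convex hull of the batch, and it differs from $\bar z$ by at most $|1-\bar w|$ in each coordinate. Thus $\mathbb E\|\bar z/\bar w-\rho a\|_1\le2k/\sqrt R$. With probability at least $1/2$, this distance is at most $4k/\sqrt R$.

Let $V$ be the union of $k+1$ independent batches, so that $|V|\le4kRe^{\rho^2k}$. By a union bound over the $2^k$ choices of $a$, there is an outcome in which every $a$ is served by some batch. Finally, an average of $R$ independent samples from a convex combination of sign vectors is at expected $\ell_1$ distance at most $k/\sqrt R$ from it. $\blacksquare$

**Proof of Lemma 5.** Apply Lemma 4 with
$$\rho=10^6\varepsilon,\qquad R=\lceil\varepsilon^{-2}\rceil,\qquad k=\lfloor\lambda/\rho^2\rfloor\ge\lambda/(2\rho^2).$$
Then $|V|\le\lambda\varepsilon^{-4}e^\lambda\le\varepsilon^{-4}e^{2\lambda}$. Let $T=\lfloor m/R\rfloor$. We have $m\le2RT$ and $T\ge\sqrt m/4\ge10^5$.

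We solve the problem of Thm. 1 in dimension $dk$. Split each input $a_t$ into $d$ parts of length $k$, and encode it as $R$ rounds. In these rounds, label $i$ carries the $R$ vectors that Lemma 4 assigns to part $i$. Pad with fixed rounds to reach $m$ rounds.

Suppose that the encodings of $(a_t)$ and $(a_t')$ collide. By Lemma 4 and (2),
$$\rho R\,\Big\|\sum_t(a_t-a_t')\Big\|_1\le12\varepsilon\,dmk+10\varepsilon\,dkRT\le34\varepsilon\,dkRT .$$
The two means thus differ by less than $10^{-4}dk$ in $\ell_1$. Whenever the algorithm does not abstain, we may return the mean of any input that leads to its final state. Thm. 1 gives $S\ge c\,dk\log T$, which is the claimed bound. $\blacksquare$

**Proof of Thm. 2.** Apply Lemma 5 with $\lambda=(p\log2)/8$ and $m=n/d=\gamma$. The assumptions give $\lambda\ge1$ and $|V|\le2^{p/2}$. Identify the pair $(i,v)$ with the point $(e_i,v/\sqrt k)\in\mathbb R^{d+k}$, and let $\mathcal X$ be the set of these points. On $\mathcal X$, the Gaussian kernel is
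$$\mathcal K\big((i,v),(i',v')\big)=\big(e^{-1}+(1-e^{-1})\mathbb 1\{i=i'\}\big)\,e^{-1}\,e^{\langle v,v'\rangle/k}.$$
Let $\mathcal K'=\frac15\mathbb 1\{i=i'\}(1+\langle v,v'\rangle/k)$. Expanding the exponential and using $(1-e^{-1})e^{-1}>1/5$ shows that $\mathcal K-\mathcal K'$ is positive semidefinite.

Fix a label $i$ and a vector $u\in\{-1,1\}^k$, and define
$$f_\pm(i',v)=\mathbb 1\{i'=i\}\big(1\pm\langle u,v\rangle/k\big).$$
By Prop. 3, $\|f_\pm\|_{\mathcal H}^2\le10$. On a $(d,m)$-stream,
$$Q(f_+)-Q(f_-)=4\langle u,y_i\rangle/k,\qquad Q(f_+)+Q(f_-)\le4m .$$
An $\varepsilon$-accurate summary therefore determines $4\langle u,y_i\rangle/k$ within $\varepsilon(4m+20\gamma)=24\varepsilon m$. Maximizing over $u$, colliding streams satisfy $\|y_i-y_i'\|_1\le12\varepsilon mk$ for every $i$. This gives (2).

For the kernel mean, take $d=1$. By Prop. 3, the function $\langle u,v\rangle/k$ has norm at most $\sqrt5$. Colliding streams thus satisfy $\|y_1-y_1'\|_1\le2\sqrt5\,\varepsilon mk$, which again gives (2). $\blacksquare$

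**Proof of Thm. 3.** Let $r=\lceil(19/\varepsilon)^2\rceil$. Let $\mathcal M$ be the set of averages of $r$ feature vectors, with repetitions allowed, so that $|\mathcal M|\le2^{pr}$. Apply Prop. 4 to $\mathcal M\cup\{0\}$ to obtain a linear map $\Pi$ into $\mathbb R^q$ with $q=O(pr)$.

Round each coordinate of $\Pi\varphi(x)$ to a multiple of $(qr)^{-1/2}$. The state is the sum of the rounded vectors. It takes $O(q\log(2nqr))$ bits, and two states merge exactly by addition.

Let $\mu$ be the kernel mean and $b$ the state divided by $n$. Then $\|b-\Pi\mu\|\le r^{-1/2}$. The algorithm returns the $\widehat z\in\mathcal M$ that minimizes $\|\Pi\widehat z-b\|$.

The average $z$ of $r$ random feature vectors from the dataset satisfies
$$\mathbb E\big[\|z-\mu\|^2+\|\Pi(z-\mu)\|^2\big]\le5/r .$$
Fix a $z\in\mathcal M$ for which both norms are at most $3r^{-1/2}$. Both $\Pi z$ and $\Pi\widehat z$ are then within $4r^{-1/2}$ of $b$. Hence $\|\widehat z-z\|\le16r^{-1/2}$ and $\|\widehat z-\mu\|\le19r^{-1/2}\le\varepsilon$.

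For an $\varepsilon$-accurate summary, apply this to the features $\varphi\otimes\varphi$ with accuracy $\varepsilon/d$, and set $\widetilde Q(f)=n\langle f\otimes f,\widehat z\rangle$. The error is at most $n(\varepsilon/d)\|f\|_{\mathcal H}^2=\varepsilon\gamma\|f\|_{\mathcal H}^2$. $\blacksquare$

## D Applications (Proof of Thm. 4 and Cor. 1)

**Proof of Thm. 4.** Apply Lemma 5 with
$$\lambda=(\log\nu)/20,\qquad d=\lfloor\nu/2\rfloor,\qquad m=\lfloor\sqrt\nu/2\rfloor .$$
The assumptions give $\lambda\ge1$, $m\ge\varepsilon^{-4}$ and $|V|\le\sqrt\nu$. Take left vertices $[d]$ and right vertices $V\times[m]$, and add isolated vertices to reach $\nu$. Turn the pair $(i,v)$ in round $r$ into the edge $\{i,(v,r)\}$. The resulting graph is simple and has $dm$ edges.

Fix a coordinate $l\in[k]$ and signs $\sigma\in\{-1,1\}^d$. Put the left vertex $i$ on side $\sigma_i$, and the right vertex $(v,r)$ on side $v_l$. This cut has size
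$$\frac12\Big(dm-\sum_i\sigma_i[y_i]_l\Big).$$
For colliding streams, the two cut sizes differ by at most $2\varepsilon dm$. Maximizing over $\sigma$ gives $\sum_i|[y_i-y_i']_l|\le4\varepsilon dm$, and summing over $l$ gives (2). Lemma 5 yields $S\ge c\,d\lambda\varepsilon^{-2}\log m$, which is of order $\nu\varepsilon^{-2}\log^2\nu$. $\blacksquare$

**Proof of Cor. 1.** Let $k=D/2$, $d=\lfloor\ell/10^5\rfloor$ and $T=\lfloor n/d\rfloor\ge10^5$. Choose orthogonal vectors $b_1,\dots,b_d\in\{-1,1\}^k$ among the rows of a Hadamard matrix. Encode an input $a_t=(a_t^1,\dots,a_t^d)\in\{-1,1\}^{dk}$ as the $d$ rows $(b_i,a_t^i)$, and pad with fixed rows.

Apart from the padding, the off-diagonal block of $\mathbf A^{\mathsf T}\mathbf A$ is $\sum_ib_iy_i^{\mathsf T}$, where $y_i=\sum_ta_t^i$. The permitted error is $nD/\ell\le4\cdot10^{-5}\,Tk$. For colliding streams, multiply the difference of these blocks on the left by $b_i^{\mathsf T}/\sqrt k$. This gives
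$$\|y_i-y_i'\|_1\le\sqrt k\,\|y_i-y_i'\|_2\le8\cdot10^{-5}\,Tk .$$
A final state that does not abstain thus determines the mean of the $a_t$ within $10^{-4}dk$ in $\ell_1$. Thm. 1 gives $S\ge c\,dk\log T$, which is the claimed bound. $\blacksquare$
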